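# Nash equilibrium seeking in diagonally dominant games with network-independent momentum and near-optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium (NE) seeking over a fixed, strongly connected digraph, for games that have an NE and are block-diagonally dominant. The cost of agent $i$ is $\mu_i$-strongly convex and $\ell_{ii}$-smooth in its own action. The dominance condition does not involve $\ell_{ii}$, yet the known network-independent step-sizes are bounded by $1/\ell_{ii}$. We ask how much of this slowdown is necessary when each agent evaluates one gradient per round.

We give a projected momentum method with locally computed parameters, whose step-sizes can be arbitrarily close to $1/\mu_i$. It converges even when the dominance is not strict. If every agent has a dominance margin $m_i>0$, a local tuning gives a time constant of at most $\max_i\{\sqrt{\ell_{ii}/m_i}+(H+\frac14)\mu_i/m_i\}+\frac32$, where $H$ is the largest mean hitting time of the weights. For every digraph and all game constants with a nonsingular comparison matrix, we also derive a lower bound $T_*$ on the time constant of linear-span methods in high dimension. With shortest-path forwarding and one globally tuned scalar, our method attains $1.09\,T_*+2$.

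## I. Introduction

In games with partial-decision information, the agents must reach a Nash equilibrium (NE) while hearing only from their neighbors. The usual approach is to estimate the other actions by consensus and to take gradient steps at the estimates. For strongly monotone games, this gives linear convergence over undirected [2] and directed [3], [4] networks, and accelerated variants appear in [2], [5]. The admissible constant step-sizes in these works depend on the network.

Nguyen, Bianchi, Dörfler, Nguyen and Nedić [1] removed this dependence for block-diagonally dominant games. Let the cost of agent $i$ be $\mu_i$-strongly convex in $x_i$, and let its partial gradient be $\ell_{ij}$-Lipschitz in $x_j$. They prove that an averaged projected-gradient scheme converges over row-stochastic digraphs if
$$m_i:=\mu_i-\sum_{j\ne i}\ell_{ij}\ge0\qquad\text{and}\qquad 0<\alpha_i<1/\ell_{ii}.$$

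The constant $\ell_{ii}$ sets the step-size, although it plays no part in the condition on the game. This is costly. With common constants $\mu,\ell,m$, the scheme can need order $\ell/m$ rounds to reduce the error by a constant factor (Section V). One would like each agent to treat its own ill-conditioning by momentum. However, momentum can amplify perturbations, and a game with $m_i=0$ leaves no room for amplification. We therefore ask: *can the agents accelerate locally without strengthening the dominance condition or learning the network, and what is the best possible rate?*

Several lines of work are close to this question.

- Local solvers reduce communication in weakly coupled or distributed games [6], [7], but use many gradients between exchanges. Accelerated inner loops for best responses, as in [8], lead to the product estimate $\sqrt{\ell/\mu}\cdot\mu/m$, up to logarithms.
- Additive complexity bounds are known when the operator is a gradient plus a monotone part with a separate Lipschitz constant [9], [10]. Recent work treats saddle-point problems with general coupling [11], [12]. Our games are general-sum, the curvature of an agent's cost may vary with its rivals' actions, and information travels over a digraph.
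- Lower bounds with blockwise constants are given in [13] for games without a network, and in [14] for optimization over networks.

**Contributions.** We work with synchronous rounds on a fixed, strongly connected digraph, and one gradient evaluation per agent per round.

1. We give a momentum method that converges to an NE, when one exists, under the dominance condition of [1]. Each agent picks any $\theta_i\in(0,1)$ and computes its other parameters from $\mu_i$ and $\ell_{ii}$ (Theorem 1).
2. We bound its linear rate through an $N\times N$ matrix (Theorem 2). With common constants and $m>0$, a local choice of $\theta_i$ gives the time constant $O(\sqrt{\ell/m}+H\mu/m)$, where $H$ is the largest mean hitting time (Corollary 1). Conditioning and network delay thus enter additively.
3. For each digraph and each set of constants with nonsingular comparison matrix, we prove a lower bound $T_*$ for linear-span methods, in a dimension that grows with the horizon (Theorem 3). With shortest-path forwarding and a globally tuned $\theta$, our method attains $1.09\,T_*+2$ (Theorem 4).

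The local update is modeled on the triple momentum method [15], and our treatment of the projection draws on its proximal version [16]. Viewing an optimizer as a system with an $\ell_2$ gain follows [17], [18]. The function used in the lower bound is a stationary form of the construction of Drori and Taylor [19]. The main new ingredient is Lemma 2. It shows that the accelerated, constrained update amplifies its rivals' errors no more, in the $\ell_2$ sense, than an exact best response can.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\mathcal I=\{1,\dots,N\}$, with $N\ge2$. Matrix inequalities are entrywise. The *time constant* of a bound $Cr^k$ is $1/(1-r)$. For a sequence $a=(a^k)$, we set
$$\|a\|_{r,K}=\Big(\sum_{k=0}^K r^{-2k}\|a^k\|^2\Big)^{1/2}.$$
We use the following consequence of Perron–Frobenius theory.

**Lemma 1** ([20, Chs. 2 and 6]). *Let $A$ be a square matrix with nonpositive off-diagonal entries. Its smallest real eigenvalue $\lambda_{\min}(A)$ has nonnegative left and right eigenvectors, and is continuous and nondecreasing in the entries of $A$. It is positive if all row sums of $A$ are positive. If it is positive, then $A$ has a positive diagonal and $A^{-1}\ge0$.*

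## II. Problem Formulation

### A. The Game

Agent $i\in\mathcal I$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. We write $\nabla_iJ_i$ for the gradient in $x_i$, and $n=\sum_in_i$. An NE is a feasible profile $x^*$ at which each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\Omega_i$.

**Assumption 1** (Regularity). Each $\Omega_i$ is nonempty, closed and convex, and an NE exists. On all of $\mathbb R^n$, the function $J_i$ is differentiable and $\mu_i$-strongly convex in $x_i$, and $\nabla_iJ_i$ is $\ell_{ij}$-Lipschitz in $x_j$ for each $j$. Moreover, $0<\mu_i<\ell_{ii}$.

The inequality $\mu_i<\ell_{ii}$ can always be arranged by enlarging $\ell_{ii}$. A profile $x^*$ is an NE if and only if $-\nabla_iJ_i(x^*)$ is normal to $\Omega_i$ at $x_i^*$ for every $i$.

### B. The Communication

The agents communicate over a fixed, strongly connected digraph. Let $d_{ij}$ be the length of a shortest directed path from $j$ to $i$, and let $D=\max_{i,j}d_{ij}$.

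Agent $i$ keeps an estimate $\mathbf x_{i,j}$ of each action $x_j$, with $\mathbf x_{i,i}=x_i$. As in [4], the weights may depend on the action being estimated. For each $j$, let $W^j=[w^j_{il}]$ be row-stochastic, with $w^j_{il}>0$ only if $l=i$ or $l$ is an in-neighbor of $i$. For $i\neq j$, let $\tau_{ij}\ge1$ be the first time at which the Markov chain $W^j$, started at $i$, reaches $j$.

**Assumption 2** (Weights). Every $\tau_{ij}$ is almost surely finite.

Since the chains are finite, the $\tau_{ij}$ have exponential tails. We set $H=\max_{i\ne j}\mathbb E[\tau_{ij}]$. Assumption 2 holds if all $W^j$ equal the weight matrix of [1]. It also holds for *shortest-path forwarding*, where agent $i$ copies its estimate of $x_j$ from an in-neighbor that is one step closer to $j$. In that case $\tau_{ij}=d_{ij}$.

### C. Diagonal Dominance

**Assumption 3** (Block-diagonal dominance [1]). For all $i$, $m_i=\mu_i-\sum_{j\ne i}\ell_{ij}\ge0$.

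Let $P_{ij}=\ell_{ij}/\mu_i$ for $j\ne i$, and $P_{ii}=0$. By strong convexity, the best response of agent $i$ is $P_{ij}$-Lipschitz in $x_j$. Assumption 3 says that $P$ is substochastic, and it allows multiple equilibria. If $\rho(P)<1$, the best-response map is a contraction in a weighted maximum norm, and the NE is unique. This is equivalent to nonsingularity of the *comparison matrix* $\operatorname{diag}(\mu_i)(I-P)$, and it holds if all $m_i>0$.

## III. Distributed Nash Equilibrium Seeking

Each agent keeps one additional private vector $y_i$, at which it evaluates its gradient.

**Algorithm 1.** Agent $i$ picks $\theta_i\in(0,1)$ and sets
$$b_i=\theta_i\frac{\ell_{ii}-\mu_i}{\mu_i},\qquad c_i=\frac{1+b_i}{1+(2-\theta_i)b_i},\qquad \nu_i=b_ic_i,\qquad \alpha_i=\frac1{\mu_i(1+\nu_i)}.$$
From arbitrary initial values, it repeats for $k=0,1,\dots$:
$$\mathbf x_{i,j}^{k+1}=\sum_l w^j_{il}\,\mathbf x^k_{l,j}\qquad(j\ne i),\tag{1a}$$
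$$x_i^{k+1}=\operatorname{proj}_{\Omega_i}\!\Big(x_i^k-\alpha_i\big[\nabla_iJ_i(y_i^k,\mathbf x_{i,-i}^{k+1})+\mu_i(x_i^k-y_i^k)\big]\Big),\tag{1b}$$
$$y_i^{k+1}=(1-\theta_i)y_i^k+\theta_i\big[x_i^{k+1}+(1-\theta_i)c_i(x_i^{k+1}-x_i^k)\big].\tag{1c}$$

**Remark 1.** In the limit $\theta_i\to1$, the update is a projected-gradient step of size $1/\ell_{ii}$. As $\theta_i\to0$, the step-size tends to $1/\mu_i$. The messages have the same size as in [1]. Unlike in [1], an agent does not average its own action with its neighbors' estimates of it.

For $r\in(0,1]$, let $\sigma_i(r)=1-\nu_i(r^{-2}-1)/2$, and define the $N\times N$ matrix $M(r)$ by
$$[M(r)]_{ii}=\mu_i\sigma_i(r),\qquad [M(r)]_{ij}=-\ell_{ij}\,\mathbb E[r^{-\tau_{ij}}]\quad(j\neq i).\tag{2}$$
The last expression is read as $0$ when $\ell_{ij}=0$.

Given an NE $x^*$, let $R$ be the largest of the initial errors $\|\mathbf x^0_{i,j}-x_j^*\|$ and $\|y_i^0-x_i^*\|$. Throughout, $C$ denotes constants that depend only on $r$, the weights, and the numbers $\mu_i,\ell_{ij},\theta_i$. They do not depend on the dimension, on $x^*$, or on the horizon.

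**Theorem 1** (Convergence). *Let Assumptions 1–3 hold. For any $\theta_1,\dots,\theta_N\in(0,1)$ and any initial values, there is an NE $x^*$ such that $\mathbf x^k_{i,j}\to x_j^*$ for all $i,j$.*

**Theorem 2** (Rate). *Let Assumptions 1–3 hold, and let $r\in(0,1)$ satisfy $r^2\ge1-\theta_i$ for all $i$. If $M(r)$ has finite entries and $\lambda_{\min}(M(r))>0$, then the NE is unique and*
$$\|x^k-x^*\|\le CR\,r^k\qquad\text{for all }k.\tag{3}$$

*Proof of Theorems 1 and 2.* Fix an NE $x^*$. We regard the errors in the estimates of agent $i$ as a perturbation of its gradient:
$$\delta_i^k=\frac{\nabla_iJ_i(y_i^k,x^*_{-i})-\nabla_iJ_i(y_i^k,\mathbf x^{k+1}_{i,-i})}{\mu_i},\qquad \|\delta_i^k\|\le\sum_{j\neq i}P_{ij}\|\mathbf x_{i,j}^{k+1}-x_j^*\|.\tag{4}$$
The next two lemmas bound the gain of an agent and the gain of the network.

**Lemma 2.** *Let $r\in[\sqrt{1-\theta_i},1]$ and $\sigma_i(r)>0$. For all $K\ge0$,*
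$$\sigma_i(r)^2\sum_{k=0}^Kr^{-2k}\|x_i^{k+1}-x_i^*\|^2\le\|\delta_i\|_{r,K}^2+CR^2.\tag{5}$$
*For $r=1$, the inequality remains true after adding to its left side*
$$\nu_i\|x_i^{K+1}-x_i^*\|^2+\eta_i\sum_{k=0}^{K-1}\|x_i^{k+1}-x_i^k\|^2,\tag{6}$$
*where $\eta_i>0$ depends only on $\mu_i,\ell_{ii},\theta_i$.*

*Proof.* We drop the agent index, write time as a subscript, and translate so that $x_i^*=0$. Put
$$\lambda=1-\theta,\qquad B=\ell_{ii}/\mu_i-1,\qquad p=1-c,\qquad \Delta_k=x_{k+1}-x_k.$$
Then $b=B\theta$ and $p=\lambda b/(1+(1+\lambda)b)$. Hence
$$0<p\le\nu,\qquad b(\lambda c-p)=p.\tag{7}$$

Let $q^*=-\nabla_iJ_i(x^*)/\mu_i$, and define
$$g(y)=\frac{J_i(y,x_{-i}^*)-J_i(x^*)}{\mu_i}+\langle q^*,y\rangle-\frac12\|y\|^2.$$
This function is convex and $B$-smooth, with $g(0)=0$ and $\nabla g(0)=0$. Write $g_k=g(y_k)$ and $u_k=\nabla g(y_k)$. Step (1b) says that
$$\delta_k-x_{k+1}=\nu\Delta_k+u_k+q_k,\tag{8}$$
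where $q_k+q^*$ is normal to $\Omega_i$ at $x_{k+1}$.

Fix $k\ge1$. We will pair (8) at time $k$ with $2x_{k+1}$, pair (8) at time $k-1$ with $-2p\Delta_k$, and add. We first bound the resulting terms in $q$ and $u$.

*The normal vectors.* The function $\psi(x)=-\langle q^*,x\rangle$ is nonnegative on $\Omega_i$. Normality gives $\langle q_k,x_{k+1}\rangle\ge\psi(x_{k+1})$ and $-\langle q_{k-1},\Delta_k\rangle\ge\psi(x_k)-\psi(x_{k+1})$. Therefore
$$\langle q_k,x_{k+1}\rangle-p\langle q_{k-1},\Delta_k\rangle\ge c\,\psi(x_{k+1})+p\,\psi(x_k)\ge0.\tag{9}$$

*The gradients.* For all $y,y'$, by [21, Thm. 2.1.5],
$$g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\frac1{2B}\|\nabla g(y')-\nabla g(y)\|^2.$$
In particular, $g_k\ge\|u_k\|^2/(2B)$. Now take $y=y_k$, and combine the choices $y'=y_{k-1}$ and $y'=0$ with weights $\lambda$ and $\theta$. By (1c), $y_k-\lambda y_{k-1}=\theta(x_k+\lambda c\Delta_{k-1})$, so
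$$2\langle u_k,x_k+\lambda c\Delta_{k-1}\rangle\ge\frac2\theta(g_k-\lambda g_{k-1})+\frac\lambda b\|u_k-u_{k-1}\|^2+\frac{\|u_k\|^2}{B}.$$
We insert this in the identity
$$\begin{aligned}\langle u_k,x_{k+1}\rangle-p\langle u_{k-1},\Delta_k\rangle={}&\langle u_k,x_k+\lambda c\Delta_{k-1}\rangle+c\langle u_k,\Delta_k\rangle-\lambda c\langle u_{k-1},\Delta_{k-1}\rangle\\&+\langle u_k-u_{k-1},\,p\Delta_k-\lambda c\Delta_{k-1}\rangle,\end{aligned}$$
and bound the last term using $2\langle w,z\rangle+\frac\lambda b\|w\|^2\ge-\frac b\lambda\|z\|^2$. With
$$E_k:=\frac{2g_k}\theta+2c\langle u_k,\Delta_k\rangle+bc^2\|\Delta_k\|^2\ \ge\ \frac1b\|u_k+\nu\Delta_k\|^2,\tag{10}$$
the result is
$$\begin{aligned}2\langle u_k,x_{k+1}\rangle-2p\langle u_{k-1},\Delta_k\rangle\ge{}&E_k-\lambda E_{k-1}+\frac{\|u_k\|^2}B\\&-\Big(bc^2+\frac{bp^2}\lambda\Big)\|\Delta_k\|^2+2p\nu\langle\Delta_k,\Delta_{k-1}\rangle.\end{aligned}\tag{11}$$

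*The sum.* The terms in $\nu\Delta$ contribute
$$\nu\big(\|x_{k+1}\|^2-\|x_k\|^2+\|\Delta_k\|^2\big)-2p\nu\langle\Delta_{k-1},\Delta_k\rangle.$$
Their cross term cancels the one in (11). By (7), $\nu-bc^2-bp^2/\lambda=p^2/\lambda$. Thus (8), (9) and (11) give
$$\begin{aligned}&2\langle\delta_k-x_{k+1},x_{k+1}\rangle-2p\langle\delta_{k-1}-x_k,\Delta_k\rangle\\&\quad\ge E_k-\lambda E_{k-1}+\nu\big(\|x_{k+1}\|^2-\|x_k\|^2\big)+\frac{p^2}\lambda\|\Delta_k\|^2+\frac{\|u_k\|^2}B.\end{aligned}\tag{12}$$

*The dissipation inequality.* Let $\sigma=\sigma_i(r)\in(0,1]$, $h=1-\sigma$, and $s_k=\delta_k-\sigma x_{k+1}$. The left side of (12) equals
$$2\langle s_k,x_{k+1}\rangle-2h\|x_{k+1}\|^2-2p\langle s_{k-1},\Delta_k\rangle+2ph\langle x_k,\Delta_k\rangle.$$
Its three inner products satisfy
$$\begin{aligned}2\langle s_k,x_{k+1}\rangle&\le\|\delta_k\|^2/\sigma-\sigma\|x_{k+1}\|^2-\|s_k\|^2,\\-2p\langle s_{k-1},\Delta_k\rangle&\le\lambda\|s_{k-1}\|^2+(p^2/\lambda)\|\Delta_k\|^2,\\2\langle x_k,\Delta_k\rangle&\le\|x_{k+1}\|^2-\|x_k\|^2.\end{aligned}$$
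Set $\tilde\nu=\nu-ph\in[0,\nu]$ and
$$V_k=E_k+\|s_k\|^2+(\tilde\nu+2h)\|x_{k+1}\|^2\ge0.$$
We have $r^2\ge\lambda$ and $r^2(\tilde\nu+2h)=r^2\tilde\nu+(1-r^2)\nu\ge\tilde\nu$. Hence (12) implies
$$V_k+\sigma\|x_{k+1}\|^2+(r^2-\lambda)E_{k-1}+\frac{\|u_k\|^2}B\le r^2V_{k-1}+\frac{\|\delta_k\|^2}\sigma.\tag{13}$$

The map (1) is Lipschitz and fixes the equilibrium state. Also $g_0\le B\|y_0\|^2/2$. So $V_0$, $\|x_1\|^2$ and $\|\Delta_0\|^2$ are at most $CR^2$. Multiplying (13) by $\sigma r^{-2k}$ and summing over $1\le k\le K$ proves (5).

For $r=1$, we have $V_K\ge\nu\|x_{K+1}\|^2$. Moreover, (10) gives $\theta E_k+\|u_k\|^2/B\ge\nu^2\|\Delta_k\|^2/(2B)$. Keeping these terms in the sum gives (6), with $\eta_i=\nu^2/(2B)$. ∎

**Lemma 3.** *Let $i\ne j$ and $r\in(0,1]$, with $\mathbb E[r^{-\tau_{ij}}]<\infty$. Then*
$$\Big(\sum_{k=0}^Kr^{-2k}\|\mathbf x_{i,j}^{k+1}-x_j^*\|^2\Big)^{1/2}\le r\,\mathbb E[r^{-\tau_{ij}}]\,\|x_j-x_j^*\|_{r,K}+CR,\tag{14}$$
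$$\sum_{k=0}^K\|\mathbf x_{i,j}^{k+1}-x_j^*\|^2\le\|x_j-x_j^*\|_{1,K}^2+HR^2.\tag{15}$$

*Proof.* Iterating (1a) gives
$$\mathbf x_{i,j}^{k+1}=\sum_{t=1}^{k+1}\Pr(\tau_{ij}=t)\,x_j^{k+1-t}+\Pr(\tau_{ij}>k+1)\,\bar x^k,\tag{16}$$
where $\bar x^k$ is a convex combination of initial estimates of $x_j$. A delay of $t-1$ rounds multiplies $\|\cdot\|_{r,K}$ by at most $r^{1-t}$. Also, $\sum_kr^{-k}\Pr(\tau_{ij}>k+1)$ is finite. The triangle inequality then gives (14). Applying Jensen's inequality to (16) and summing gives (15). ∎

Let $X_i=\|x_i-x_i^*\|_{r,K}$. By (5), $r\sigma_i(r)X_i\le\|\delta_i\|_{r,K}+CR$. Combining this with (4) and (14), we obtain
$$[M(r)X]_i\le CR,\tag{17}$$
provided that $r^2\ge1-\theta_i$, $\sigma_i(r)>0$, and row $i$ of $M(r)$ is finite.

Under the hypotheses of Theorem 2, Lemma 1 gives $\sigma_i(r)>0$ and $M(r)^{-1}\ge0$. Thus $X_i\le CR$ uniformly in $K$, which proves (3). Since $x^*$ was any NE, the NE is unique.

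For Theorem 1, call $\mathcal C\subseteq\mathcal I$ *critical* if $P_{\mathcal{CC}}$ is irreducible and stochastic. Distinct critical sets are disjoint. Let $\mathcal T$ be the set of agents in no critical set. An irreducible substochastic matrix with spectral radius one is stochastic, so $\rho(P_{\mathcal{TT}})<1$ if $\mathcal T\neq\varnothing$.

*Critical sets.* If $\mathcal C$ is critical, then $\ell_{ij}=0$ for $i\in\mathcal C$ and $j\notin\mathcal C$. Hence $\mathcal C$ is a game by itself, and it has an NE. Its actions, its vectors $y_i$ and all estimates of its actions evolve autonomously. Lemmas 2 and 3 apply to these variables, with any NE $x^*$ of this subgame and with $R$ measuring only their errors.

Let $\pi>0$ be the stationary distribution of $P_{\mathcal{CC}}$. By (4), Jensen's inequality and (15),
$$\sum_{i\in\mathcal C}\pi_i\|\delta_i\|_{1,K}^2\le\sum_{j\in\mathcal C}\pi_j\|x_j-x_j^*\|_{1,K}^2+HR^2.$$
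Now add the inequalities of Lemma 2 for $r=1$, with weights $\pi_i$. The accumulated errors cancel, up to a term $CR^2$, and leave
$$\sum_{i\in\mathcal C}\pi_i\Big(\nu_i\|x_i^{K+1}-x_i^*\|^2+\eta_i\sum_{k=0}^{K-1}\|x_i^{k+1}-x_i^k\|^2\Big)\le CR^2.\tag{18}$$

So the actions in $\mathcal C$ are bounded and their increments tend to zero. Then $y_i^k-x_i^k\to0$ by (1c). Also $\mathbf x_{l,j}^{k+1}-x_j^k\to0$ for $j\in\mathcal C$, by (16) and dominated convergence. Passing to the limit in (1b) shows that every cluster point of $(x^k_{\mathcal C})$ is an NE of the subgame.

Take such a cluster point as $x^*$, and restart (18) at the times of a subsequence converging to it. The corresponding values of $R$ tend to zero, and $C$ is unchanged. Therefore the whole sequence $(x^k_{\mathcal C})$ converges.

*The other agents.* Fix the critical agents at their limits. Since $\rho(P_{\mathcal{TT}})<1$, the best-response map of $\mathcal T$ has a fixed point. It completes those limits to an NE $x^*$.

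For $r<1$ close enough to one, (17) applies and $\lambda_{\min}(M(r)_{\mathcal{TT}})>0$. Hence
$$X_i\le C\Big(R+\sum_{j\notin\mathcal T}X_j\Big),\qquad i\in\mathcal T.$$
For $j\notin\mathcal T$, the convergence $x_j^k\to x_j^*$ implies $r^KX_j\to0$ as $K\to\infty$. Therefore $\|x_i^K-x_i^*\|\le r^KX_i\to0$ for $i\in\mathcal T$. The estimates converge by (16). ∎

To choose $\theta_i$, we need a bound on $\nu_i$. Let
$$\beta_i=\Big(\frac{\ell_{ii}}{\mu_i}-1\Big)\frac{\theta_i}{2-\theta_i}.$$
With $\lambda=1-\theta_i$, direct calculation gives $\nu_i-\beta_i=\lambda\beta_i/(1+(1+\lambda)^2\beta_i)$. Since $(1+\lambda)^2\ge4\lambda$ and $\lambda<1$,
$$\beta_i\le\nu_i\le\beta_i+\frac{\beta_i}{1+4\beta_i}\le\beta_i+\frac14.\tag{19}$$

**Corollary 1** (Local tuning). *Let Assumptions 1–3 hold with all $m_i>0$. Choose*
$$\theta_i=\frac{2\sqrt{m_i}}{\sqrt{\ell_{ii}}+\sqrt{m_i}},\qquad\text{and let}\qquad T=\max_i\Big\{\sqrt{\frac{\ell_{ii}}{m_i}}+\Big(H+\frac14\Big)\frac{\mu_i}{m_i}\Big\}.$$
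*Then (3) holds with $r=(1+2/T)^{-1/2}$, and the time constant is at most $T+\frac32$.*

*Proof.* Let $\zeta=1/T=(r^{-2}-1)/2$ and $s_i=\sqrt{m_i/\ell_{ii}}$. Then $1-\theta_i=(1-s_i)/(1+s_i)$ and $\zeta\le s_i$, so $r^2\ge1-\theta_i$. Since $\theta_i/(2-\theta_i)=s_i$, (19) gives
$$\zeta(\nu_i+H)<m_i/\mu_i\le1.$$

Next we use Khas'minskii's argument. Let $f=\max_{i\ne j}\mathbb E[(1+\zeta)^{\tau_{ij}\wedge K}]$. For every positive integer $\tau$,
$$(1+\zeta)^{\tau\wedge K}\le1+\zeta\sum_{t=0}^{\tau-1}(1+\zeta)^{(\tau-t)\wedge K}.$$
The Markov property gives $f\le1+\zeta Hf$. Letting $K\to\infty$ and using $1/r\le1+\zeta$, we get $\mathbb E[r^{-\tau_{ij}}]\le1/(1-\zeta H)$.

The sum of row $i$ of $M(r)$ is therefore at least $\mu_i(1-\nu_i\zeta)-(\mu_i-m_i)/(1-\zeta H)$. This is positive, because
$$(1-\nu_i\zeta)(1-\zeta H)\ge1-\zeta(\nu_i+H)>1-m_i/\mu_i.$$
So Theorem 2 applies. Finally, $T=2r^2/(1-r^2)\ge1/(1-r)-\frac32$. ∎

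**Remark 2.** The tuning in Corollary 1 uses only the constants of the agent's own cost. The network enters the guarantee through $H$ and $C$, but it does not enter the parameters.

## IV. Near-Optimality

We adapt the span model of [14] to unconstrained games.

**Definition 1.** In a *linear-span method*, agent $i$ holds a subspace $L_{i,j}^k\subseteq\mathbb R^{n_j}$ for each $j$, with $L_{i,j}^0=\{0\}$. In round $k$, it first adds to each subspace the corresponding subspaces of its in-neighbors. It then evaluates $\nabla_iJ_i$ at one point whose blocks lie in the resulting subspaces, and adjoins this gradient to its $i$-th subspace. This defines $L^{k+1}_{i,j}$. Its action must satisfy $x_i^k\in L_{i,i}^k$.

Memory and message size are unrestricted, and the coefficients may depend on the whole network. Algorithm 1 and the algorithm of [1], started at zero, are linear-span methods.

Let $\chi(r)=(1-r)^2/(r(2-r))$, and define
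$$[M_*(r)]_{ii}=\mu_i-(\ell_{ii}-\mu_i)\chi(r),\qquad [M_*(r)]_{ij}=-\ell_{ij}\,r^{-d_{ij}}\quad(j\ne i).\tag{20}$$
Suppose that $\rho(P)<1$. By Lemma 1, $\lambda_{\min}(M_*(r))$ is continuous and strictly increasing on $(0,1]$. It is positive at $r=1$ and tends to $-\infty$ as $r\to0$. Let $r_*\in(0,1)$ be its unique zero, and set $T_*=1/(1-r_*)$.

**Theorem 3** (Lower bound). *Fix a strongly connected digraph, and constants $0<\mu_i<\ell_{ii}$ and $\ell_{ij}\ge0$ satisfying Assumption 3 and $\rho(P)<1$. For every $K\ge1$, there is an unconstrained game with $n_i=K+D+1$ that satisfies Assumption 1 with these constants and has a unique NE $x^*\ne0$, on which every linear-span method satisfies*
$$\|x^k-x^*\|\ge r_*^{\,k+D}\|x^*\|,\qquad0\le k\le K.$$

*Proof.* Write $r=r_*$, $\chi=\chi(r_*)$ and $Q=K+D$. Let $e_0,\dots,e_Q$ be the standard basis of $\mathbb R^{Q+1}$. For $t\geq 0$, let $U_t=\operatorname{span}\{e_l:l<t\}$, with orthogonal projector $\Pi_t$. Define $v$ by
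$$v_l=\sqrt{1-r^2}\,r^l\quad(l<Q),\qquad v_Q=r^Q.$$
Then $\|v-\Pi_tv\|=r^t$ for $0\le t\le Q$.

Define a linear map $S$ by $Se_l=e_{l+1}$ for $l\le Q-2$, $Se_{Q-1}=\sqrt{1-r^2}\,e_Q$, and $Se_Q=re_Q$. We have $\|S\|\le1$ and $SU_t\subseteq U_{t+1}$. Also $S(v-\Pi_tv)=r^{-1}(v-\Pi_{t+1}v)$ for $t<Q$, so
$$S^tv=r^{-t}(v-\Pi_tv),\qquad0\le t\le Q.\tag{21}$$

**Lemma 4.** *There is a convex, $1$-smooth function $\varphi$ on $\mathbb R^{Q+1}$ such that $\nabla\varphi(v)=-\chi v$ and $\nabla\varphi(U_t)\subseteq U_{t+1}$ for all $t\ge0$.*

*Proof.* Let $a=(1-r)/(r(2-r))$, so that $\chi=(1-r)a$ and $1+\chi=a/(1-r)$. For $l<Q$, set
$$z_l=-\chi\Pi_lv-av_le_l,\qquad o_l=a^2r^{2l+1}.$$
Set $z_Q=-\chi v$ and $o_Q=0$. For a probability vector $\omega$, write $z(\omega)=\sum_l\omega_lz_l$, and define
$$\varphi(x)=\max_\omega\Big\{\langle x,z(\omega)\rangle-\tfrac12\|z(\omega)\|^2+\sum_l\omega_lo_l\Big\}.$$
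This is the conjugate of a $1$-strongly convex function. It is therefore convex and $1$-smooth, and $\nabla\varphi(x)=z(\omega)$ for any maximizer $\omega$. A vector $\omega$ is a maximizer exactly when it is supported on indices with the largest *score* $\langle x-z(\omega),z_l\rangle+o_l$.

Take $x=v$, with $\omega$ concentrated at $Q$. For $l<Q$, the score of $l$ minus the score of $Q$ is
$$(1+\chi)\big(\chi-a(1-r^2)\big)r^{2l}+o_l=0.$$
So $\omega$ is a maximizer, and $\nabla\varphi(v)=-\chi v$.

Now take $x\in U_t$ with $t<Q$; the case $t\ge Q$ is trivial. Let $\omega$ be optimal among the vectors supported on $\{0,\dots,t\}$. Then $x-z(\omega)\in U_{t+1}$, and its $t$-th coordinate is $\omega_tav_t$. For $l>t$, the vector $z_l-z_t$ vanishes in coordinates below $t$, and its $t$-th coordinate is $(a-\chi)v_t=rav_t$. The score of $l$ minus the score of $t$ is thus
$$\omega_t\,ra^2v_t^2+o_l-o_t\le a^2r^{2t+1}\big[(1-r^2)+r^2-1\big]=0.$$
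Hence $\omega$ is a global maximizer, and $\nabla\varphi(x)=z(\omega)\in U_{t+1}$. ∎

By Lemma 1, there is a nonzero $\xi\ge0$ with $M_*(r)\xi=0$. Let $\varphi_i(x)=\xi_i^2\varphi(x/\xi_i)$ if $\xi_i>0$, and $\varphi_i=0$ otherwise. Consider the costs
$$J_i(x)=\frac{\mu_i}2\|x_i\|^2+(\ell_{ii}-\mu_i)\varphi_i(x_i)-\sum_{j\ne i}\ell_{ij}\big\langle x_i,\ S^{d_{ij}}x_j+\xi_jr^{-d_{ij}}\Pi_{d_{ij}}v\big\rangle.$$
They have the required constants. At the point $x_j^*=\xi_jv$, Lemma 4 and (21) give $\nabla_iJ_i(x^*)=[M_*(r)\xi]_i\,v=0$. Thus $x^*$ is an NE, and it is unique because $\rho(P)<1$.

We claim that $L_{i,j}^k\subseteq U_{k+D-d_{ij}}$, where $d_{ii}=0$. This holds for $k=0$; suppose that it holds for $k$. Every in-neighbor $l$ of $i$ satisfies $d_{lj}\ge d_{ij}-1$. After the exchange, the $j$-th subspace of agent $i$ therefore lies in $U_{k+1+D-d_{ij}}$ for $j\neq i$, and in $U_{k+D}$ for $j=i$. Every term of the evaluated gradient then lies in $U_{k+1+D}$, which proves the claim.

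Consequently $x_i^k\in U_{k+D}$. For $k\le K$, this gives $\|x_i^k-x_i^*\|\ge\xi_ir^{k+D}=r^{k+D}\|x_i^*\|$. ∎

**Theorem 4** (Near-optimality). *Let Assumptions 1 and 3 hold, with $\rho(P)<1$. Set*
$$T=1.09\,T_*+2,\qquad r=1-1/T.$$
*With shortest-path forwarding and $\theta_i=1-r^2$ for all $i$, Algorithm 1 satisfies (3) with this $r$.*

*Proof.* Let $s=(1-r^2)/(2r)$ and $s_*=(T_*(T_*+1))^{-1/2}$. We have
$$\frac1s=\frac{2T(T-1)}{2T-1}\ge T-1,\qquad\frac1{s_*}<T_*+\frac12.$$
Hence $s_*>1.09\,s$.

Fix $i$, and let $B=\ell_{ii}/\mu_i-1$ and $a=Bs$. Both $1-r$ and $\theta_i/(2-\theta_i)$ are at most $s$. So (19) gives
$$1-r\sigma_i(r)=1-r+\nu_is\le s\Big(1+a+\frac a{1+4a}\Big).$$
On the other hand, $r_*\chi(r_*)=s_*^2$ and $1-r_*\ge s_*$. Therefore
$$1-r_*\big(1-B\chi(r_*)\big)\ge s_*+Bs_*^2>s\big(1+a+0.09(1+2a)\big).$$
The inequality $a/(1+4a)\le0.09(1+2a)$ holds for all $a\ge0$, because $0.72a^2-0.46a+0.09$ has negative discriminant. Thus each diagonal entry of $rM(r)$ strictly exceeds the corresponding entry of $r_*M_*(r_*)$.

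Off the diagonal, $-\ell_{ij}r^{1-d_{ij}}\ge-\ell_{ij}r_*^{1-d_{ij}}$, since $r>r_*$ and $d_{ij}\ge1$. Lemma 1 now gives $\lambda_{\min}(M(r))>0$, and Theorem 2 applies. ∎

The constant in (3) does not depend on the dimension. Theorems 3 and 4 therefore place the best dimension-independent time constant of linear-span methods in the interval $[T_*,\,1.09\,T_*+2]$.

**Remark 3.** The factor $1.09$ disappears for very ill-conditioned costs, for any weights satisfying Assumption 2. Let $\ell_{ii}=\mu_i+t\kappa_i$, where $\kappa_i>0$ and all other data are fixed, and let $t\to\infty$. Take $r=1-a/\sqrt t$ with $a>0$ fixed, and $\theta_i=1-r^2$. By (19), both $M(r)$ and $M_*(r)$ converge to $M_*(1)-a^2\operatorname{diag}(\kappa_i)$. The two conditions thus have the same limiting threshold in $a$, and a suitably tuned Algorithm 1 attains $(1+o(1))T_*$.

**Remark 4.** Both terms in Corollary 1 are needed. Suppose that the agents share the constants $\mu_i=\mu$, $\ell_{ii}=\ell$ and $m_i=m>0$, and that $d_{ij}\ge d$ whenever $j\neq i$ and $\ell_{ij}>0$. The matrix $M_*(r_*)$ has a nonnegative left null vector, so one of its row sums is nonnegative. This yields
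$$m\ge\frac{\ell-\mu}{T_*^2}+\frac{d(\mu-m)}{T_*},\qquad\text{hence}\qquad T_*\ge\max\Big\{\sqrt{\frac{\ell-\mu}m},\ \frac{d(\mu-m)}m\Big\}.$$
When $m\le\mu/2$ and $H=O(d)$, the local tuning is therefore optimal up to a constant factor.

## V. Numerical Example

We first quantify the cost of the step-size restriction in [1]. Take common constants $\mu,\ell,m$ with $m>0$, and the unconstrained game with $\nabla_iJ_i=\mu x_i-\sum_{j\ne i}\ell_{ij}x_j$ in one coordinate. A second, decoupled coordinate of curvature $\ell$ makes the smoothness constant exact.

In the first coordinate, the iteration matrix of [1] is nonnegative, and its row sums are at least $1-m/\ell$. Starting from all ones, every entry stays at least $(1-m/\ell)^k$, while the NE is zero. The time constant is thus at least $\ell/m$, for all admissible parameters and weights.

Now consider ten agents on a directed ring. Each cost depends only on the agent's own action and that of its out-neighbor, so the relevant distance is nine. Let $\mu=1$, $\ell=10^4$ and $m=0.01$. The table lists worst-case bounds computed from the formulas above; they are not simulation results. Algorithm 1 uses shortest-path forwarding.

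| Method | Time constant |
|---|---|
| Algorithm of [1] | at least $10^6$ |
| Algorithm 1, local tuning (Corollary 1) | at most $1927$ |
| Algorithm 1, $r=1-1/1560$ and $\theta_i=1-r^2$ (Theorem 2) | at most $1560$ |
| Any linear-span method (Theorem 3) | at least $1542$ |

## VI. Conclusions and Future Work

On a fixed digraph, agents in a block-diagonally dominant game can accelerate with locally chosen parameters and keep the original dominance condition. When the comparison matrix is nonsingular, the best time constant of linear-span methods is determined by the matrix (20), up to a factor $1.09$ and two rounds.

We have not determined whether this factor can be removed for general nonlinear couplings. The analysis also uses the time invariance of the delays in Lemma 3, so it does not cover switching networks.
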